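\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\sU}{\mathscr U}
\newcommand{\sD}{\mathscr D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\zin}{z_{\rm in}}
\newcommand{\zout}{z_{\rm out}}

\begin{document}

\title{Generalized Closed-Loop Solvability of Stochastic Linear-Quadratic Problems: Square Integrability Is Sharp on Both Sides}
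\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mei recently proved that a homogeneous stochastic linear-quadratic problem with deterministic coefficients has a square-integrable optimal control at every initial pair if and only if one deterministic, possibly singular, linear state feedback generates such controls. We show that square integrability can be neither strengthened nor weakened in this theorem. For every nondecreasing $\Phi$ with $\Phi(r)/r^2\to\infty$, we construct a six-dimensional problem with a \emph{bounded} optimal control at every initial pair. Yet, for initial states outside a proper subspace, every optimal control generated by a deterministic time-varying linear state feedback has infinite $\Phi$-moment. For every nondecreasing $\Phi$ with $\Phi(r)/r^2\to0$, we construct a four-dimensional problem with an optimal control of finite $\Phi$-moment at every initial pair. It has no optimal generalized closed-loop strategy, even if the controls are only required to have square-integrable paths. Both problems have one Brownian motion and a nonnegative cost with smooth time-dependent weights. In particular, among the control spaces $L^p(\Omega;L^2(0,T))$, $0\le p\le\infty$, the equivalence of open-loop and generalized closed-loop solvability holds only for $p=2$.
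\end{abstract}

\noindent{\bf Keywords:} Linear-quadratic control, generalized closed-loop solvability, open-loop solvability, higher moments, linear feedback, counterexample.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N10, 49N35, 93E20.

\section{Introduction}

Since the work of Wonham \cite{Wonham}, a main attraction of stochastic linear-quadratic (LQ) control has been that optimal controls can be written as $u=\Theta(t)X$ with a deterministic gain $\Theta$. For degenerate costs this requires care. Sun, Li, and Yong \cite{SLY} characterized the existence of an optimal gain in $L^2(0,T)$ through the Riccati equation, and showed that it is strictly stronger than the existence of optimal controls. Wang, Sun, and Yong \cite{WSY} then introduced weak closed-loop strategies, whose gains may fail to be square integrable up to the terminal time. Recently Mei \cite{Mei} placed the integrability requirement on the product $\Theta X$ alone. He proved that a homogeneous problem which is solvable at every initial pair has a single optimal gain of this kind, called a generalized closed-loop strategy.

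For random coefficients, L\"u, Wang, and Zhang \cite{LWZ} gave a solvable problem with no optimal gain in $L^\infty(\Omega;L^2(0,T))$. Zhang, Yang, and Meng \cite{ZYM} described the value of degenerate problems by a Riccati equation with a compensating measure, and proved mean-square convergence of the regularized controls when an optimal control exists.

In all these works the controls are square integrable. Other moments also arise naturally. For example, the spaces $L^p(\Omega;L^2(0,T))$ with $p>2$ are used for LQ problems with recursive costs \cite{LY}, and the integrability exponent matters in stochastic controllability \cite{WYYY}. A gain in $L^2(0,T)$ generates controls with moments of all orders, so the choice of $p$ plays no role for classical strategies. For singular gains it does.

\begin{example}
On $[0,1]$, consider the scalar problem
\[
dX=u_1\,dt+u_2\,dW,\qquad J=\E|X(1)|^2 .
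\]
Under the feedback $u_1=-2X/(1-t)$, $u_2=X/\sqrt{1-t}$, the state starting from $X(s)=x$ satisfies
\[
\E|X(t)|^p=|x|^p\Big(\frac{1-t}{1-s}\Big)^{p(5-p)/2}.
\]
Taking $p=2$ shows that the control is square integrable and optimal. For $p>5$ and $x\ne0$, the $p$-th moment of the state explodes. Here the heavy tail comes from a poor choice of gain: the feedback $u_1=-X/(1-t)$, $u_2=0$ is also optimal, and it generates bounded controls.
\end{example}

This suggests a natural strengthening of Mei's theorem. {\bf If optimal controls of a given integrability exist at all initial pairs, is there an optimal linear feedback that generates controls of the same integrability?}

We show that the answer is negative for every moment condition of strictly faster or strictly slower growth than the square. Above the square, bounded optimal controls may exist at all initial pairs while no optimal gain achieves even an $L^2\log L$ bound, and the logarithm can be replaced by any prescribed function increasing to infinity. Below the square, optimal controls with moments of all orders $p<2$ may exist at all initial pairs while no optimal generalized closed-loop strategy exists, whatever its moments. The examples have smooth, deterministic, time-dependent weights. Throughout, a linear feedback is a deterministic linear function of the current state, with arbitrary measurable dependence on time.

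Nonlinear controllers are known to outperform linear ones in other settings. This happens under a nonclassical information pattern (Witsenhausen \cite{Wit}), under multiplicative observation noise (Ding, Peres, Ranade, and Zhai \cite{DPRZ}), and in robust stabilization with full state information (Petersen \cite{Pet}, Blanchini and Megretski \cite{BM}). The last two works are the closest in spirit. Our situation differs in that, by \cite{Mei}, linear feedback loses nothing in mean square. The separation therefore has to be produced arbitrarily close to a norm in which there is none, in a fixed dimension, and against gains of unrestricted size and time dependence.

Section \ref{sec:for} fixes the setting and recalls Mei's theorem. Section \ref{sec:main} states the main results. Section \ref{sec:aux} reduces them to the design of auxiliary control systems, and Sections \ref{sec:above} and \ref{sec:below} construct the two systems that we need. The main results are proved in Section \ref{sec:proof}, and Section \ref{sec:cr} contains some final comments.

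\section{Formulation}\label{sec:for}

Let $W$ be a one-dimensional Brownian motion on a complete probability space, with augmented natural filtration $\{\cF_t\}$. Matrices and real-linear maps carry the Frobenius norm, and $\|\cdot\|_2$ is the norm of $L^2(\Omega)$. For a progressively measurable process $u:[s,T]\times\Omega\to\R^m$, define the random variable
\[
|u|_{L^2}=\Big(\int_s^T|u(t)|^2dt\Big)^{1/2}.
\]
For $0<p\le\infty$, let $\sU^p[s,T]$ be the set of $u$ with $|u|_{L^2}\in L^p(\Omega)$. Let $\sU^0[s,T]$ be the set of $u$ with $|u|_{L^2}<\infty$ a.s. The usual control space is $\sU^2[s,T]$.

For an initial pair $(s,x)\in\sD:=[0,T)\times\R^n$, consider
\begin{equation}\label{state}
dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X(s)=x,
\end{equation}
with the cost
\begin{equation}\label{cost}
J(s,x;u)=\E\Big[\int_s^T|M(t)X(t)+N(t)u(t)|^2dt+\langle GX(T),X(T)\rangle\Big].
\end{equation}
Here $A,B,C,D,M,N$ are bounded measurable deterministic matrix functions and $G\ge0$. For every $u\in\sU^0[s,T]$, equation \eqref{state} has a unique continuous solution, and $J(s,x;u)\in[0,\infty]$ is well defined.

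\medskip
\noindent{\bf Problem (LQ)$_p$:} given $(s,x)\in\sD$, minimize $J(s,x;\cdot)$ over $\sU^p[s,T]$.
\medskip

For $p=2$, the following two definitions are those of \cite{Mei}.

\begin{definition}[Admissible Strategy]
Let $\Theta:[0,T]\to\R^{m\times n}$ be deterministic and measurable. An \emph{outcome} of $\Theta$ at $(s,x)$ is a control $u\in\sU^0[s,T]$ whose state satisfies $u=\Theta X$, $dt\times d\PP$-a.e. We call $\Theta$ \emph{$p$-admissible} if it has an outcome in $\sU^p[s,T]$ at every $(s,x)\in\sD$.
\end{definition}

\begin{definition}[Solvability]
Problem (LQ)$_p$ is \emph{open-loop solvable} if it has a minimizer at every $(s,x)\in\sD$. It is \emph{generalized closed-loop solvable} if there is one $p$-admissible $\Theta$ which has a minimizer as an outcome at every $(s,x)\in\sD$. Such a $\Theta$ is called \emph{optimal}.
\end{definition}

For costs of the form \eqref{cost}, the result whose limits we study reads as follows.

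\begin{theorem}[Mei {\cite[Theorem 3.6]{Mei}}]\label{thm:mei}
If Problem (LQ)$_2$ is open-loop solvable, then it is generalized closed-loop solvable. The optimal strategy can be chosen so that its outcome at each initial pair is the optimal control with the least value of $\E|u|_{L^2}^2$.
\end{theorem}

\section{Solvability beyond Square Integrability}\label{sec:main}

All our examples have a simple form. By a \emph{smooth model problem} in $\R^n$ we mean a problem with $T=1$, control $u=(u_1,u_2,u_3)\in\R^n\times\R^n\times\R^k$ for some $k$, and
\begin{equation}\label{model}
dX=u_1\,dt+u_2\,dW,\qquad J(s,x;u)=\E\int_s^1|M(t)X+N(t)u|^2dt,
\end{equation}
where $M$ and $N$ are of class $C^\infty$ on $[0,1]$. A control with zero cost is optimal in every control space that contains it.

\begin{theorem}\label{thm:A}
Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(r)/r^2\to\infty$ as $r\to\infty$. There is a smooth model problem in $\R^6$ with the following properties.

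{\rm(1)} At every $(s,x)\in\sD$ there is a control with zero cost such that the control and its state are bounded on $[s,1]\times\Omega$.

{\rm(2)} Problem (LQ)$_2$ has an optimal strategy which is locally bounded on $[0,1)$.

{\rm(3)} Let $(s,x)\in\sD$ with $(x_1,x_2)\neq(0,0)$. Let $u$ be a minimizer of Problem (LQ)$_2$ at $(s,x)$ which is an outcome of some deterministic measurable $\Theta$, and let $X$ be its state. Then, for every $\lambda>0$,
\[
\E\,\Phi(\lambda|u|_{L^2})=\E\int_s^1\Phi(\lambda|u(t)|)\,dt=\E\int_s^1\Phi(\lambda|X(t)|)\,dt=\infty .
\]
\end{theorem}

\begin{theorem}\label{thm:B}
Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(r)/r^2\to0$ as $r\to\infty$. There is a smooth model problem in $\R^4$ with the following properties.

{\rm(1)} At every $(s,x)\in\sD$ there is a control $u\in\sU^0[s,1]$ with zero cost and $\E\,\Phi(|u|_{L^2})<\infty$.

{\rm(2)} If $\Theta$ is $0$-admissible and $(s,x)\in\sD$ with $x_1\ne0$, then no outcome of $\Theta$ at $(s,x)$ has zero cost.
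\end{theorem}

\begin{corollary}\label{cor}
Let $0\le p\le\infty$. Open-loop and generalized closed-loop solvability of Problem (LQ)$_p$ are equivalent for all data in \eqref{state}--\eqref{cost} if and only if $p=2$. One smooth model problem is a counterexample for all $p>2$, and another for all $p<2$.
\end{corollary}

Let us comment on these statements. In Theorem \ref{thm:A}(3) the gain need not be admissible, and it may be chosen for the given initial pair. Part (2) shows that the phenomenon occurs already when an optimal gain is singular only at the terminal time. The dependence of the problem on $\Phi$ cannot be avoided, since by the de la Vall\'ee Poussin criterion each square-integrable random variable has some finite superquadratic moment.

In Theorem \ref{thm:A}, superposition gives bounded optimal controls that are linear in the \emph{initial} state. What fails is linearity in the \emph{current} state. The usual regularization also loses the bound. Indeed, the minimizers $u^\delta$ of $J+\delta\E|u|_{L^2}^2$ converge in $\sU^2$ to the least-norm optimal control as $\delta\downarrow0$; see \cite[Theorem 3.1]{WSY} and \cite[Lemma 4.2]{Mei}. By Theorem \ref{thm:mei} this limit is the outcome of a gain. Hence part (3) and Fatou's lemma give $\E\,\Phi(|u^\delta|_{L^2})\to\infty$ whenever $(x_1,x_2)\ne(0,0)$.

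\section{Auxiliary Systems}\label{sec:aux}

A degenerate running cost can impose linear dynamics with unbounded coefficients. This device appears in the introductory example of \cite{Mei}, and we use it in the following general form.

Let $0=t_0<t_1<\cdots$ with $t_l\to1$. An \emph{auxiliary system} is an equation
\begin{equation}\label{aux}
d\xi=(\mathsf A\xi+\mathsf Bv)\,dt+(\mathsf C\xi+\mathsf Dv)\,dW,\qquad t\in[0,1),
\end{equation}
with state $\xi\in\R^n$ and control $v\in\R^k$, whose coefficients are constant on each $[t_l,t_{l+1})$.

\begin{lemma}\label{lem:real}
For every auxiliary system and every positive $\e\in C^\infty([0,1))$, there is a smooth model problem with the following properties.

{\rm(1)} If $u\in\sU^0[s,1]$ has zero cost at $(s,x)$, then $\xi=X/\e$ and $v=u_3/\e$ solve \eqref{aux} on $[s,1)$, and
\begin{equation}\label{dict}
u_1=\e'\xi+\e(\mathsf A\xi+\mathsf Bv),\qquad u_2=\e(\mathsf C\xi+\mathsf Dv),\qquad u_3=\e v.
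\end{equation}

{\rm(2)} Suppose $(\xi,v)$ solves \eqref{aux} on $[s,1)$ with $\xi(s)=x/\e(s)$, and the process $u$ defined by \eqref{dict} lies in $\sU^0[s,1]$. Then $u$ has zero cost at $(s,x)$, and its state is $\e\xi$ on $[s,1)$.
\end{lemma}

\begin{proof}
Define $M,N$ by
\[
MX+Nu=\varphi(t)\begin{pmatrix}u_1-(\e'/\e)X-\mathsf AX-\mathsf Bu_3\\ u_2-\mathsf CX-\mathsf Du_3\end{pmatrix},
\]
where $\varphi(t_l)=0$ and $\varphi(t)=c_l\exp\{-1/[(t-t_l)(t_{l+1}-t)]\}$ on $(t_l,t_{l+1})$. Choose $c_l>0$ so that the $C^l$ norms of $M$ and $N$ on $[t_l,t_{l+1}]$ are at most $1/(l+1)$. Then $M,N$ are smooth on $[0,1)$, and they and all their derivatives tend to zero at $1$. Thus they extend smoothly to $[0,1]$. Since $\varphi>0$ a.e., the cost vanishes exactly when both rows of the displayed vector vanish a.e. Both assertions now follow from the product rule.
\end{proof}

We build auxiliary systems from phases. A \emph{phase} is a controlled linear equation with constant coefficients, written for $r\in[0,1]$ and driven by a Brownian motion $w$. To run it on $[t',t'+h]$, we set
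\[
r=(t-t')/h,\qquad w_r=(W(t)-W(t'))/\sqrt h .
\]
Components that are not mentioned in a phase remain constant. A \emph{round} is a finite list of consecutive phases. We write $\cF_{\rm in}$ for the $\sigma$-field at the start of a round, and $\theta_l$ for the value of $w_1$ in its $l$-th phase. The $\theta_l$ are independent standard normal variables, independent of $\cF_{\rm in}$.

The next lemma is used only for Theorem \ref{thm:B}. Its first step is the pathwise version of the argument in \cite[Proposition 3.2]{Mei}.

\begin{lemma}\label{lem:ode}
Let $\Theta$ be $0$-admissible, let $B_0\in\R^{n\times m}$, and let $0\le t'<t''<T$. There is a matrix $\Lambda$ such that every absolutely continuous solution of $\dot\xi=B_0\Theta(t)\xi$ on $[t',t'']$ satisfies $\xi(t'')=\Lambda\xi(t')$.
\end{lemma}

\begin{proof}
Fix $s<T$. Take outcomes at $(s,e_1),\dots,(s,e_n)$, and use them and their states as the columns of matrices $\mathcal U$ and $\mathcal X$. By Fubini's theorem there is a sample path on which $\mathcal X$ is continuous, $\mathcal X(s)=I$, $\mathcal U\in L^2$, and $\mathcal U=\Theta\mathcal X$ for a.e.\ $t$. Hence $\Theta=\mathcal U\mathcal X^{-1}$ is square integrable on a right neighborhood of $s$.

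It follows that a solution vanishing at $t'$ vanishes on $[t',t'']$. Otherwise Gronwall's inequality would give a contradiction at the right endpoint of the maximal initial interval on which it vanishes. The solutions form a vector space, so $\xi(t')\mapsto\xi(t'')$ is a well-defined linear map on a subspace of $\R^n$. Extend it linearly to $\R^n$.
\end{proof}

\section{Bounded Controls and Heavy-Tailed Feedback}\label{sec:above}

In this section the state is $\xi=(z,y,q)\in\C^3=\R^6$ and the control is $v=(v_1,v_2)\in\C^2$. For $b\ge1$, set
\[
\kappa=\tfrac12e^{-b^2-b}.
\]
A round with parameter $b$ consists of six phases:
\begin{align*}
&\text{(P1)}&&dz=-\tfrac12z\,dr+iz\,dw;\\
&\text{(P2)}&&dq=\kappa z\,dr;\\
&\text{(P3)}&&dy=-\tfrac12y\,dr+q\,dw,\qquad dq=-\tfrac12q\,dr-y\,dw;\\
&\text{(P4)}&&dz=v_1\,dw,\qquad dy=-\big(\tfrac12b^2y+bv_2\big)\,dr+(by+v_2)\,dw;\\
&\text{(P5)}&&dz=iy\,dw,\qquad dy=v_2\,dw;\\
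&\text{(P6)}&&dy=v_1\,dr,\qquad dq=v_2\,dr.
\end{align*}
The first three phases place a small random multiple of $z$ in $y$. Phase (P4) amplifies it on a rare event, (P5) passes it on to $z$, and (P6) allows $y$ and $q$ to be cleared. An adapted control can make $y$ exactly zero before the amplification becomes dangerous, at a mean-square price of order $\kappa^2$. We shall see that a linear feedback cannot.

Denote the states at the two ends of the round by the subscripts ``in'' and ``out''. Phases (P1) and (P3) are rotations. With $\zeta=e^{i\theta_1}\zin$, the state at the start of (P4) is
\begin{equation}\label{start4}
\begin{aligned}
z_0&=\zeta,\\
y_0&=y_{\rm in}\cos\theta_3+(q_{\rm in}+\kappa\zeta)\sin\theta_3,\\
q_0&=(q_{\rm in}+\kappa\zeta)\cos\theta_3-y_{\rm in}\sin\theta_3 .
\end{aligned}
\end{equation}
In this section, $z_r,y_r,w_r$ with $0\le r\le1$ refer to (P4).

We record some facts that hold for all square-integrable initial states and controls. The modulus of $z$ is constant in (P1), and $z$ is a martingale in the other phases. Hence $|z|$ is a submartingale. In (P4), It\^o's formula gives
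\begin{equation}\label{energy}
\E|\beta y_r|^2=\E|\beta y_0|^2+\E\int_0^r|\beta v_2|^2dr'
\end{equation}
for every fixed real-linear map $\beta$ on $\C$. Put
\[
\cE_r=e^{bw_r-b^2r},\qquad \widetilde w_r=w_r-2br,\qquad d\QQ=\cE_1^2\,d\PP .
\]
The process $\cE^2$ is a martingale. The measure $\QQ$ agrees with $\PP$ on the $\sigma$-field at the start of (P4), and under $\QQ$ the process $\widetilde w$ is a Brownian motion independent of that $\sigma$-field. The equation for $y$ in (P4) is equivalent to the first identity in
\begin{equation}\label{tilt}
d\Big(\frac{y}{\kappa\cE}\Big)=\frac{v_2}{\kappa\cE}\,d\widetilde w,
\qquad
\kappa\cE_r=\tfrac12e^{-b(1-\widetilde w_r)-b^2(1-r)}.
\end{equation}

We first construct the bounded control. It combines three familiar ideas: stopping at a barrier, hedging a payoff by a martingale, and noise perpendicular to the position, which changes the modulus only at second order.

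\begin{lemma}\label{lem:bounded}
{\rm(1)} If $y_{\rm in}=q_{\rm in}=0$, there is an adapted control for which
\[
y_{\rm out}=q_{\rm out}=0,\qquad |\zout|\le e^{2\kappa^2}|\zin|,
\]
and $|\xi|+|v|\le\Gamma(b)|\zin|$ throughout the round. Here $\Gamma(b)$ is a deterministic constant.

{\rm(2)} From any deterministic state at any time before the end of the round, some bounded control keeps the state bounded and achieves $y_{\rm out}=q_{\rm out}=0$.
\end{lemma}

\begin{proof}
(1) We have $z_0=\zeta$ and $y_0=\kappa\zeta\sin\theta_3$. Let $h_r=1-\widetilde w_r$ and $\tau=\inf\{r:h_r=0\}\wedge1$, and define
\[
Y_r=\kappa\cE_rh_{r\wedge\tau},\qquad
U_r=\kappa^2\cE_{r\wedge\tau}^2\big(h_{r\wedge\tau}^2+1-r\wedge\tau\big).
\]
Then $U_0=2\kappa^2$, and It\^o's formula gives $dU=\sigma\,dw$ with
\[
\sigma_r=2\kappa^2\cE_r^2\big[b(h_r^2+1-r)-h_r\big]\one_{\{r<\tau\}}.
\]
For $r\le\tau$ we have $h_r\ge0$ and $\kappa\cE_r\le\frac12e^{-h_r}$, by \eqref{tilt}. Therefore $\sigma$ is bounded and $Y_r^2\le U_r\le\frac14$.

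In (P4), use the controls
\[
v_1=-\zeta\sigma_r,\qquad v_2=-\zeta\,\kappa\cE_r\one_{\{r<\tau\}}\sin\theta_3 .
\]
They give $y_r=\zeta Y_r\sin\theta_3$ and $z_r=\zeta Z_r$, where $Z_r=1+2\kappa^2-U_r\in[\frac34,2]$. Thus $y_1=\rho z_1$ for a real random number $\rho$ with $\rho^2\le2U_1\le\frac12$.

In (P5), use $v_2=i\rho y$. Both $z$ and $y$ are then multiplied by $\exp(i\rho w+\rho^2r/2)$. Using $Z_1\le e^{Z_1-1}$, we obtain
\[
|\zout|^2=|\zeta|^2Z_1^2e^{\rho^2}\le|\zeta|^2e^{2(2\kappa^2-U_1)+2U_1}=e^{4\kappa^2}|\zin|^2 .
\]
In (P6), steer $y$ and $q$ to zero at constant speed. All the states and controls used are bounded by a deterministic multiple of $|\zin|$.

(2) Phases (P1)--(P3) preserve boundedness. In (P4), take $v=(0,-by)$, which removes the noise. In (P5), take $v_2=iy$; then $z-y$ is constant and $|y|$ grows like $e^{r/2}$. In what remains of (P6), steer $y$ and $q$ to zero at constant speed.
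\end{proof}

In mean square, a simple linear feedback does equally well.

\begin{lemma}\label{lem:damp}
Use $v=0$ in (P1)--(P5) and $v=-\mu(y,q)$ in (P6), where $\mu\ge0$. Suppose that $\E|\zin|^2\le V$ and $\E(|y_{\rm in}|^2+|q_{\rm in}|^2)\le\kappa^2V$. Then, throughout the round,
\[
\E|z|^2\le(1+4\kappa^2)V,\qquad \E(|y|^2+|q|^2)\le4\kappa^2V,
\]
and $\E(|y_{\rm out}|^2+|q_{\rm out}|^2)\le4e^{-2\mu}\kappa^2V$.
\end{lemma}

\begin{proof}
Phase (P2) increases $\|(y,q)\|_2$ by at most $\kappa\sqrt V$. This norm is constant in (P3)--(P5), by \eqref{energy}, and is multiplied by $e^{-\mu}$ in (P6). The quantity $\E|z|^2$ changes only in (P5), where it increases by $\E|y_1|^2$.
\end{proof}

The following lemma is the main step. It says that a linear feedback which adds little to the second moment of $z$ must add a comparable amount to its far tail. Write $\psi_R(z)=(|z|-R)_+^2$.

\begin{lemma}\label{lem:key}
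For every $L\ge1$ there is $c(L)>0$ such that, for every $R\ge3L$, the following holds for all $b\ge b_0(L,R)$. Consider a square-integrable state and control on one round. Suppose that in (P4)
\begin{equation}\label{fb}
v=\alpha(r)z+\beta(r)y+\gamma(r)q
\end{equation}
with deterministic measurable real-linear maps $\alpha(r),\beta(r),\gamma(r):\C\to\C^2$, and that
\[
\E|\zin|\ge1,\qquad \E|\zin|^2\le L,\qquad \E|\zout|^2-\E|\zin|^2\le2L\kappa^2 .
\]
Then $\E\psi_R(\zout)\ge\E\psi_R(\zin)+c(L)\kappa^2$.
\end{lemma}

\begin{proof}
The constants $K,K_1,c_1$ below depend only on $L$.

\smallskip
\emph{Step 1: two derived solutions.} Since $y$ is a martingale in (P5), we have $\E|\zout|^2\ge\E|z_1|^2+\E|y_1|^2$. By It\^o's isometry and \eqref{energy}, the control in (P4) satisfies
\begin{equation}\label{vsmall}
\E\int_0^1|v|^2dr\le2L\kappa^2 .
\end{equation}

Let $\E_1$ and $\E_3$ be the conditional expectations that integrate out the Brownian increments of (P1) and (P3), respectively, and keep all other increments fixed. The functions $1,\sin,\cos$ are linearly independent for the Gaussian measure. Hence their span contains functions $f_1,f_2$ with
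\[
\E\big[f_1(\theta_3)(1,\sin\theta_3,\cos\theta_3)\big]=(1,0,0),\qquad
\E\big[f_2(\theta_3)(1,\sin\theta_3,\cos\theta_3)\big]=(0,1,0).
\]
Let $k_0$ be an absolute constant bounding $|f_1|$ and $|f_2|$, and set
\[
\Pi_lF=\E_3\big[f_l(\theta_3)(F-\E_1F)\big],\qquad l=1,2.
\]
These operators have norm at most $k_0$ on $L^2(\Omega)$. They act only on increments that precede (P4). Thus they preserve adaptedness in (P4) and commute with its Lebesgue and It\^o integrals, as one checks first for simple integrands. They also commute with deterministic real-linear maps.

Put $\chi=(e^{i\theta_1}-e^{-1/2})\zin$. By \eqref{start4},
\[
(I-\E_1)(z_0,y_0,q_0)=(\chi,\ \kappa\chi\sin\theta_3,\ \kappa\chi\cos\theta_3).
\]
In particular $\Pi_1q=\Pi_2q=0$ throughout (P4). Applying $\Pi_1$ and $\Pi_2$ to $(z,y,v)$, we obtain two solutions $(z',y',v')$ and $(z'',y'',v'')$ of (P4), with
\begin{align*}
(z_0',y_0')&=(\chi,0),& v'&=\alpha z'+\beta y',\\
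(z_0'',y_0'')&=(0,\kappa\chi),& v''&=\alpha z''+\beta y''.
\end{align*}
With $K=k_0\sqrt{2L}$, it follows from \eqref{vsmall} and \eqref{energy} that
\begin{equation}\label{derived}
\begin{gathered}
\int_0^1\|v'_r\|_2^2\,dr\le K^2\kappa^2,\qquad\int_0^1\|v''_r\|_2^2\,dr\le K^2\kappa^2,\\
\max\{\|z_r'-\chi\|_2,\ \|y_r'\|_2,\ \|z_r''\|_2\}\le K\kappa .
\end{gathered}
\end{equation}

\smallskip
\emph{Step 2: bounds on the gains.} The variables $\cos\theta_1$ and $\sin\theta_1$ are uncorrelated, with variances $\frac12(1-e^{-1})^2$ and $\frac12(1-e^{-2})$. Both exceed $\frac19$, and $\E|\zin|^2\ge1$. Hence $\|\Lambda\chi\|_2\ge|\Lambda|/3$ for every real-linear map $\Lambda$ on $\C$. Applying \eqref{energy} with the fixed map $\beta(r)$ gives $\|\beta(r)y''_r\|_2\ge\kappa|\beta(r)|/3$. Consequently, for a.e.\ $r$,
\[
\|v_r'\|_2\ge(\tfrac13-K\kappa)|\alpha|-K\kappa|\beta|,\qquad
\|v_r''\|_2\ge\tfrac13\kappa|\beta|-K\kappa|\alpha|.
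\]
Take $b$ so large that $(K+3K^2)\kappa\le\frac16$. Then
\[
|\alpha|\le6\|v'_r\|_2+18K\|v''_r\|_2,\qquad \kappa|\beta|\le3\|v_r''\|_2+3K\kappa|\alpha| .
\]
By \eqref{derived}, there is $K_1$ such that
\begin{equation}\label{gains}
\int_0^1|\alpha|^2dr\le K_1\kappa^2,\qquad\int_0^1|\beta|^2dr\le K_1 .
\end{equation}

\smallskip
\emph{Step 3: the feedback cannot remove $y''$.} Let $\eta=y''/(\kappa\cE)$, and let $\alpha_2,\beta_2:\C\to\C$ be the second components of $\alpha,\beta$. By \eqref{tilt},
\[
d\eta=\Big(\beta_2\eta+\frac{\alpha_2z''}{\kappa\cE}\Big)d\widetilde w,\qquad\eta_0=\chi .
\]
By \eqref{derived} and \eqref{gains},
\[
\E_\QQ\int_0^1\Big|\frac{\alpha_2z''}{\kappa\cE}\Big|^2dr
=\kappa^{-2}\int_0^1\E|\alpha_2z''|^2dr\le K^2K_1\kappa^2 .
\]
Let $\bar\eta$ solve $d\bar\eta=\beta_2\bar\eta\,d\widetilde w$ with $\bar\eta_0=\chi$. Gronwall's inequality gives
\begin{equation}\label{close}
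\E_\QQ|\eta_1-\bar\eta_1|^2\le2K^2K_1e^{2K_1}\kappa^2 .
\end{equation}

Let $\Omega_0=\{\frac12\le|\zin|\le R\}\in\cF_{\rm in}$. The Cauchy--Schwarz and Chebyshev inequalities give
\[
\QQ(\Omega_0)=\PP(\Omega_0)\ge\frac1{4L}-\frac L{R^2}\ge\frac1{8L}.
\]
On $\Omega_0$ we have $|\chi|\ge\frac12(1-e^{-1/2})\ge\frac16$. Moreover $\bar\eta$ never vanishes there, since the fundamental matrix of its equation is invertible. With $\mathbf n=\bar\eta/|\bar\eta|$,
\[
d\log|\bar\eta|=\big(\tfrac12|\beta_2\mathbf n|^2-\langle\mathbf n,\beta_2\mathbf n\rangle^2\big)dr+\langle\mathbf n,\beta_2\mathbf n\rangle\,d\widetilde w .
\]
Thus, on $\Omega_0$ and conditionally on the $\sigma$-field at the start of (P4), the $\QQ$-expectation of $\big|\log(|\bar\eta_1|/|\chi|)\big|$ is at most $K_1+\sqrt{K_1}$.

Let $p_0=\QQ(\widetilde w_1\ge2)$, an absolute constant. By Markov's inequality there is $c_1>0$ such that the conditional $\QQ$-probability of $\{|\bar\eta_1|<2c_1\}$ is at most $p_0/2$ on $\Omega_0$. Hence
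\[
\QQ\big(\Omega_0\cap\{\widetilde w_1\ge2,\ |\bar\eta_1|\ge2c_1\}\big)\ge\frac{p_0}{16L}.
\]
By \eqref{close}, for large $b$ the event $\Omega_1=\Omega_0\cap\{\widetilde w_1\ge2,\ |\eta_1|\ge c_1\}$ has $\QQ(\Omega_1)\ge p_0/(32L)$. Together with \eqref{tilt}, this gives
\begin{equation}\label{tail}
|y_1''|\ge\tfrac12c_1e^b\ \text{ on }\Omega_1,\qquad
\E\big[|y_1''|^2\one_{\Omega_1}\big]=\kappa^2\E_\QQ\big[|\eta_1|^2\one_{\Omega_1}\big]\ge\frac{c_1^2p_0}{32L}\,\kappa^2 .
\end{equation}

\smallskip
\emph{Step 4: return to $z$.} The definition of $\Pi_2$ gives
\[
\frac{|y_1''|}{2k_0}\le\tfrac12\big(\E_3|y_1|+\E_3\E_1|y_1|\big).
\]
Take $b$ so large that $c_1e^b\ge8k_0R$. Since $\Omega_0\in\cF_{\rm in}$, Jensen's inequality and \eqref{tail} yield
\begin{equation}\label{ytail}
\E\big[\psi_R(y_1)\one_{\Omega_0}\big]\ge\E\Big[\psi_R\Big(\frac{y_1''}{2k_0}\Big)\one_{\Omega_0}\Big]
\ge\frac{\E[|y_1''|^2\one_{\Omega_1}]}{16k_0^2}\ge c(L)\kappa^2,
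\end{equation}
where $c(L)=c_1^2p_0/(512k_0^2L)$ does not depend on $R$.

Let $\mathcal G$ be the $\sigma$-field at the start of (P5). Since $y$ is a martingale in that phase, $\E[\zout\theta_5\,|\,\mathcal G]=iy_1$. Using $|\zout|\le R+\psi_R(\zout)^{1/2}$ and the Cauchy--Schwarz inequality, we get $|y_1|\le R+\E[\psi_R(\zout)\,|\,\mathcal G]^{1/2}$. In other words,
\[
\psi_R(y_1)\le\E[\psi_R(\zout)\,|\,\mathcal G].
\]
By \eqref{ytail}, $\E[\psi_R(\zout)\one_{\Omega_0}]\ge c(L)\kappa^2$, whereas $\psi_R(\zin)=0$ on $\Omega_0$. On the complement, $\E[\psi_R(\zout)\one_{\Omega_0^c}]\ge\E[\psi_R(\zin)\one_{\Omega_0^c}]$ because $|z|$ is a submartingale. Adding the two inequalities proves the lemma.
\end{proof}

A \emph{stage} with parameter $b$ consists of $\lceil\kappa^{-2}\rceil$ consecutive rounds with that parameter. Since $\kappa^2\lceil\kappa^{-2}\rceil\le2$, the control of Lemma \ref{lem:bounded}(1) multiplies $|z|$ by at most $e^4$ over a stage, whatever the value of $b$. Linear feedback behaves very differently.

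\begin{proposition}\label{prop:stage}
Let $\Phi$ be as in Theorem \ref{thm:A}, and let $H\ge1$. There is $b\ge1$ with the following property. Suppose a square-integrable state and control on a stage with parameter $b$ satisfy $\E|z|\ge1$ at its start, and the control has the form \eqref{fb} in every phase (P4), with gains that may differ from round to round. Then $\E\,\Phi(|z|)\ge H$ at the end of the stage.
\end{proposition}

\begin{proof}
Choose $r_0$ with $\Phi(r)\ge r^2-r_0^2$ for all $r$, and put $L=H+r_0^2$. Choose $R\ge3L$ such that $\Phi(r)\ge2Hr^2/c(L)$ for $r\ge R$. Take $b\ge b_0(L,R)$.

Let $z_*$ be the final value of $z$. If $\E|z_*|^2>L$, there is nothing more to prove. Otherwise, the submartingale property gives $\E|z|\ge1$ and $\E|z|^2\le L$ throughout the stage. The increments of $\E|z|^2$ over the rounds are nonnegative and sum to at most $L$. Hence at most $\frac12\kappa^{-2}$ of them exceed $2L\kappa^2$, and Lemma \ref{lem:key} applies to at least $\frac12\kappa^{-2}$ rounds. In the other rounds $\E\psi_R(z)$ does not decrease. Thus $\E\psi_R(z_*)\ge c(L)/2$, and the choice of $R$ gives $\E\,\Phi(|z_*|)\ge H$.
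\end{proof}

\section{Subquadratic Moments}\label{sec:below}

Let $\Phi$ now be as in Theorem \ref{thm:B}. For each integer $l\ge1$, choose $C_l\ge0$ with $\Phi(\sqrt \sigma)\le \sigma/l+C_l$ for all $\sigma\ge0$, and put
\[
\Psi(\sigma)=\min\Big\{\sigma,\ \inf_{l\ge1}(\sigma/l+C_l)\Big\}.
\]
We may assume that $C_l\ge l$. Then $\Psi$ is concave, nondecreasing and unbounded, and $\Psi(0)=0$. In particular $\Psi$ is subadditive. Moreover,
\begin{equation}\label{Psi}
\Psi(\sigma)\le \sigma,\qquad\lim_{\sigma\to\infty}\Psi(\sigma)/\sigma=0,\qquad\Phi(r)\le\Psi(r^2)+C_1 .
\end{equation}

In this section the state is $\xi=(q,y_1,y_2,z)\in\R^4$ and the control is $v\in\R^2$. For parameters $a,b,\nu>0$, set
\[
\kappa=e^{-2b^2+ab},\qquad H=\PP(g_1+g_2<-a)^{-1/2},
\]
where $g_1,g_2$ are independent standard normal variables. A round consists of seven phases:
\begin{align*}
&\text{(Q1)}&&dy_1=\nu q\,dw;\\
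&\text{(Q2)}&&dy_1=-\tfrac12b^2y_1\,dr+by_1\,dw;\\
&\text{(Q3)}&&dy_1=-v_1\,dr,\qquad dy_2=v_1\,dr;\\
&\text{(Q4)}&&dy_2=-\tfrac12b^2y_2\,dr+by_2\,dw;\\
&\text{(Q5)}&&dz=(\kappa/\nu)\,y_1\,dw;\\
&\text{(Q6)}&&dz=(\kappa/\nu)Hy_2\,dw;\\
&\text{(Q7)}&&dy_1=v_1\,dr,\qquad dy_2=v_2\,dr.
\end{align*}
The component $q$ never changes. Phases (Q2) and (Q4) multiply $y_1$ and $y_2$, respectively, by
\[
F_1=e^{b\theta_2-b^2},\qquad F_2=e^{b\theta_4-b^2}.
\]
The quadratic variation of $z$ over the round is
\[
S=(\kappa/\nu)^2(y_1^2+H^2y_2^2),
\]
with $y_1,y_2$ evaluated after (Q4).

We define the \emph{threshold control} as follows. In (Q3), if $\theta_2-2b\ge-a/4$, it moves all of $y_1$ into $y_2$ at constant speed; otherwise it does nothing. In (Q7) it steers $y_1,y_2$ to zero at constant speed. It is zero in all other phases.

\begin{lemma}\label{lem:sub}
For every $\delta>0$ there are $a,b>0$ with $\kappa\le1$ such that, for every $\nu>0$ and for $q=1$, the following hold.

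{\rm(1)} If $y_1=y_2=0$ at the start of the round, the threshold control gives $\E\Psi(S)\le\delta\kappa^2$.

{\rm(2)} Suppose the state at the end of (Q3) is a deterministic linear function of the state at the start of (Q3). Then, for arbitrary $\cF_{\rm in}$-measurable initial values of $y_1,y_2,z$,
\[
\E[S\wedge1\,|\,\cF_{\rm in}]\ge\kappa^2/64 .
\]
\end{lemma}

\begin{proof}
Under the probability with density $F_1^2F_2^2$, the triple $(\theta_1,\theta_2-2b,\theta_4-2b)$ has the law of three independent standard normal variables $(g_0,g_1,g_2)$. In these variables,
\begin{equation}\label{scales}
\kappa F_1=e^{-b^2+b(a+g_1)},\qquad\kappa F_1F_2=e^{b(a+g_1+g_2)}.
\end{equation}

Under the threshold control, $S=\kappa^2\theta_1^2F_1^2$ if no transfer is made, and $S=\kappa^2H^2\theta_1^2F_1^2F_2^2$ otherwise. Put $S_b=H^2g_0^2e^{2b(a+g_1+g_2)}$. Changing the measure gives
\[
\kappa^{-2}\E\Psi(S)\le\PP(g_1<-a/4)+H^2\,\E\Big[g_0^2\,\frac{\Psi(S_b)}{S_b}\one_{\{g_1\ge-a/4\}}\Big].
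\]
Fix $a$ and let $b\to\infty$. By \eqref{Psi}, the ratio $\Psi(S_b)/S_b$ is at most $1$, and it tends to zero a.s.\ on $\{g_1+g_2>-a\}$. The upper limit of the right-hand side is therefore at most
\[
\PP(g_1<-a/4)+\PP(g_1\ge-a/4\mid g_1+g_2<-a)\le\PP(g_1<-a/4)+\PP(g_1-g_2\ge a/2).
\]
Here we used the independence of $g_1-g_2$ and $g_1+g_2$. Fix $a$ so that the last sum is less than $\delta$. Then (1) holds for all large $b$.

Under the hypothesis of (2), there is a deterministic $\vartheta\in\R$ such that
\[
S=\big(\kappa(1-\vartheta)F_1\theta_1+o_1\big)^2+\big(\kappa H\vartheta F_1F_2\theta_1+o_2\big)^2,
\]
where $o_1,o_2$ are functions of $\theta_2,\theta_4$ and the initial state. We used here that (Q3) preserves $y_1+y_2$. An interval of length one has Gaussian measure at most $\frac12$, so
\[
\E\big[(c\theta_1+o)^2\wedge1\big]\ge\tfrac18(c^2\wedge1)\qquad\text{for all }c,o\in\R .
\]
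One of $|\vartheta|$ and $|1-\vartheta|$ is at least $\frac12$. Integrating first in $\theta_1$, we obtain
\[
\E[S\wedge1\,|\,\cF_{\rm in}]\ge\tfrac1{32}\min\big\{\E[(\kappa F_1)^2\wedge1],\ \E[(\kappa HF_1F_2)^2\wedge1]\big\}.
\]
By \eqref{scales} and dominated convergence, as $b\to\infty$,
\begin{align*}
\kappa^{-2}\E[(\kappa F_1)^2\wedge1]&=\E\big[1\wedge e^{2b^2-2b(a+g_1)}\big]\longrightarrow1,\\
\kappa^{-2}\E[(\kappa HF_1F_2)^2\wedge1]&=\E\big[H^2\wedge e^{-2b(a+g_1+g_2)}\big]\longrightarrow H^2\,\PP(g_1+g_2<-a)=1 .
\end{align*}
For large $b$ both quantities are at least $\frac12$, and $\kappa\le1$. This proves (2).
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
We first define the problem. Divide $[0,1)$ into the consecutive intervals
\[
I_j=[1-4^{1-j},\,1-2\cdot4^{-j}),\qquad I_j'=[1-2\cdot4^{-j},\,1-4^{-j}),\qquad j\ge1,
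\]
and put $\delta_j=e^{-6j}$. Apply Proposition \ref{prop:stage} to the function $r\mapsto\Phi(4^{-j}\delta_jr)$ with $H=4^j$. This gives a parameter $b_j$, with associated number $\kappa_j$. On $I_j$ we run the stage with parameter $b_j$, giving equal time to all its phases. On $I_j'$ all coefficients are zero. This defines an auxiliary system in $\R^6$.

Choose $\mu_j>0$ with $2e^{-\mu_j}\kappa_j\le\min\{\kappa_j,\kappa_{j+1}\}$. Let $a_j\ge1$ bound the coefficients of \eqref{aux} on $I_j$, and choose $\e_j\in(0,\delta_j]$ with
\begin{equation}\label{epsj}
\e_j\,a_j\,\big(\Gamma(b_j)+1+\mu_j\big)e^{4j}\le1 .
\end{equation}
A smooth partition of unity gives a positive $\e\in C^\infty([0,1))$ such that
\begin{equation}\label{eps}
\begin{gathered}
\e=\e_j\ \text{ on }I_j,\qquad \e(t)=\delta_je^t\ \text{ on the middle third of }I_j',\\
\e+|\e'|\le C_04^j\delta_j\le C_0e^{-4j}\ \text{ on }I_j',
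\end{gathered}
\end{equation}
where $C_0$ is an absolute constant. Our problem is the one provided by Lemma \ref{lem:real}. Below, $C$ denotes constants that may depend on $(s,x)$ but not on $j$.

\smallskip
(1) Start from $\xi(s)=x/\e(s)$. Use Lemma \ref{lem:bounded}(2) in the first round that ends after time $s$, and Lemma \ref{lem:bounded}(1) in all later rounds. Put $v=0$ on each $I_j'$. The state and control are bounded on compact subintervals of $[s,1)$. For all large $j$,
\[
|\xi|+|v|\le C\,\Gamma(b_j)e^{4j}\ \text{ on }I_j,\qquad|\xi|=|z|\le Ce^{4j}\ \text{ on }I_j'.
\]
By \eqref{epsj} and \eqref{eps}, the control $u$ in \eqref{dict} and the state $X=\e\xi$ are bounded. The cost is zero by Lemma \ref{lem:real}(2).

\smallskip
(2) Let $v=F(t)\xi$ be the feedback of Lemma \ref{lem:damp} with $\mu=\mu_j$ on $I_j$, and let $F=0$ on $I_j'$. At the start of the first full round after $s$, the hypothesis of that lemma holds for some finite $V$. By the choice of $\mu_j$, it passes from each round to the next with $V$ multiplied by $1+4\kappa_j^2$. Over a stage, $V$ is thus multiplied by at most $e^8$. It follows that
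\[
\|\xi(t)\|_2\le Ce^{4j},\qquad\|v(t)\|_2\le C\mu_je^{4j},\qquad t\in I_j\cup I_j',\quad t\ge s.
\]
By \eqref{epsj} and \eqref{eps}, the control \eqref{dict} satisfies $\sup_t\E|u(t)|^2<\infty$. It has zero cost, and it is an outcome of
\[
\Theta=\begin{pmatrix}(\e'/\e)I+\mathsf A+\mathsf BF\\ \mathsf C+\mathsf DF\\ F\end{pmatrix}.
\]
This gain is locally bounded on $[0,1)$ and does not depend on $(s,x)$.

\smallskip
(3) By (1), the minimizer $u$ has zero cost. By Lemma \ref{lem:real}(1), the processes $\xi=X/\e$ and $v=u_3/\e$ solve the auxiliary system. They are square integrable on compact subintervals of $[s,1)$, and $v$ is a deterministic linear function of $\xi$ at a.e.\ time. The assumption on $x$ says that $z(s)\ne0$. Since $\lambda$ is arbitrary, we may multiply $x$ and $u$ by a constant and assume $|z(s)|=1$. Then $\E|z(t)|\ge1$ for $t\in[s,1)$.

Let $z^{(j)}$ be the value of $z$ on $I_j'$. For every stage that begins after $s$, the choice of $b_j$ gives
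\begin{equation}\label{big}
\E\,\Phi\big(4^{-j}\delta_j|z^{(j)}|\big)\ge4^j .
\end{equation}
On the middle third of $I_j'$, which has length $4^{-j}/3$, we have $u_1=\e'\xi=X$. Hence $|u|\ge|X|\ge\delta_j|z^{(j)}|$ there. For all large $j$, \eqref{big} gives
\[
\E\int_{I_j'}\Phi(\lambda|u|)\,dt\ge\E\int_{I_j'}\Phi(\lambda|X|)\,dt\ge\tfrac13 .
\]
Summing over $j$ shows that both time integrals in (3) have infinite expectation. Finally, $|u|_{L^2}\ge2^{-j-1}\delta_j|z^{(j)}|$. Thus \eqref{big} gives $\E\,\Phi(\lambda|u|_{L^2})\ge4^j$ for all large $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
For each $j\ge1$, take the parameters $a,b$ of Lemma \ref{lem:sub} with $\delta=2^{-j}$, and repeat the corresponding round $\lceil\kappa^{-2}\rceil$ times. Number all these rounds consecutively by $l\ge1$, and denote their parameters by $\kappa_l$ and $\delta_l$. Then
\begin{equation}\label{sums}
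\sum_l\kappa_l^2=\infty,\qquad\sum_l\delta_l\kappa_l^2<\infty .
\end{equation}
Run round $l$ on $[1-2^{1-l},1-2^{-l})$, giving equal time to its phases, and take $\e\equiv1$.

It remains to choose the parameters $\nu_l$. Consider the threshold control in round $l$, starting with $q=1$ and $y_1=y_2=0$, and the associated process $u$ in \eqref{dict}. The time integral of the square of the $z$-component of $u_2$ is the quadratic variation $S_l$, which does not depend on $\nu_l$. All other components of $u$ are square integrable and proportional to $\nu_l$. Choose $\nu_l$ so that their total contribution to $\E\int|u|^2dt$ over the round is at most $2^{-l}$. Lemma \ref{lem:real} now defines the problem, with $X=\xi$ and $x_1=q$.

\smallskip
(1) In the round containing $s$, use $v=0$ before (Q7), and then steer $y_1,y_2$ to zero at constant speed. Use the threshold control in all later rounds. By homogeneity in $q$,
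\[
|u|_{L^2}^2\le Z+x_1^2\sum_lS_l
\]
for a random variable $Z\ge0$ with $\E Z<\infty$. The concavity and subadditivity of $\Psi$, Lemma \ref{lem:sub}(1), and \eqref{sums} give
\[
\E\Psi(|u|_{L^2}^2)\le\E Z+(1+x_1^2)\sum_l\delta_l\kappa_l^2<\infty .
\]
Since $\Psi$ is unbounded, $u\in\sU^0[s,1]$. It has zero cost by Lemma \ref{lem:real}(2), and $\E\,\Phi(|u|_{L^2})<\infty$ by \eqref{Psi}.

\smallskip
(2) Suppose that $u\in\sU^0[s,1]$ is an outcome of a $0$-admissible $\Theta$ at $(s,x)$ and has zero cost. By homogeneity we may assume $x_1=1$. By Lemma \ref{lem:real}(1), the pair $(X,u_3)$ solves the auxiliary system. In each phase (Q3), almost every path of $X$ therefore solves $\dot X=B_0\Theta(t)X$ for a constant matrix $B_0$. By Lemma \ref{lem:ode}, the hypothesis of Lemma \ref{lem:sub}(2) holds in every round that begins after $s$, say for $l\ge l_0$.

Let $\widehat S_l$ be the quadratic variation of $z$ in round $l$ under this control. We have $e^{-\sigma}\le1-(\sigma\wedge1)/2$ for $\sigma\ge0$. Successive conditioning and \eqref{sums} give
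\[
\E\exp\Big(-\sum_{l\ge l_0}\widehat S_l\Big)\le\prod_{l\ge l_0}\Big(1-\frac{\kappa_l^2}{128}\Big)=0 .
\]
Hence $|u|_{L^2}^2\ge\sum_{l\ge l_0}\widehat S_l=\infty$ a.s., which contradicts $u\in\sU^0[s,1]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Generalized closed-loop solvability implies open-loop solvability by definition. For $p=2$ the converse is Theorem \ref{thm:mei}.

For $2<p\le\infty$, use Theorem \ref{thm:A} with $\Phi(r)=r^2\log(e+r)$. By part (1), Problem (LQ)$_p$ is open-loop solvable with value zero. Each of its minimizers also minimizes Problem (LQ)$_2$ and has $\E\,\Phi(|u|_{L^2})<\infty$. By part (3), such a minimizer is not the outcome of any gain when $(x_1,x_2)\ne(0,0)$.

For $0\le p<2$, use Theorem \ref{thm:B} with $\Phi(r)=r^2/\log(e+r)$. By part (1), Problem (LQ)$_p$ is open-loop solvable with value zero. Every $p$-admissible strategy is $0$-admissible, so none is optimal by part (2).
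\end{proof}

\section{Concluding Remarks}\label{sec:cr}

Singular gains close the gap between open-loop and closed-loop solvability for square-integrable controls. Our examples show that this is the exact range of the equivalence for general smooth time-dependent data. No prescribed superquadratic moment can be guaranteed for an optimal linear feedback, even when bounded optimal controls exist. No prescribed subquadratic moment of the optimal controls guarantees that an optimal linear feedback exists. A feedback theory for such problems in $\sU^p$ with $p\ne2$ must therefore use a larger class of strategies.

We have not tried to minimize the dimensions six and four. The proofs use time-dependent weights, and they apply to feedback from the current state. We do not know whether Theorems \ref{thm:A} and \ref{thm:B} remain true when the controller may also use a finite-dimensional linear memory.

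\end{document}
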